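\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\Trev}{\T^{\mathrm{rev}}}
\newcommand{\tpl}[1]{\mathbf{#1}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\db}{\mathsf{db}}
\newcommand{\real}[1]{\lfloor #1\rfloor}
\newcommand{\dllite}{\textit{DL-Lite}}
\newcommand{\dlC}{\textit{DL-Lite}_{\textit{core}}}
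\newcommand{\dlR}{\textit{DL-Lite}_{\mathcal R}}

\title{Bag Query Answering over Finite Databases\\ Is Decidable for Join-Free Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the bag semantics of ontology-based data access, the certain multiplicity of an answer is its least multiplicity in a model of the ontology. The semantics is meant to describe SQL databases, but it admits infinite models, and this changes the answers even for $\dllite$. We prove that certain multiplicities over \emph{finite} bag databases are computable for all conjunctive queries and all \emph{join-free} ontologies. The axioms of such an ontology are denials and inclusions between bag algebra expressions that are built from predicates of any arity by selection, projection, max union, arithmetic union and difference. Allowing either join or duplicate elimination in the inclusions makes even finite satisfiability undecidable. For $\dlC$, we also show that rooted conjunctive queries remain rewritable over finite databases.
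\end{abstract}

\section{Introduction}

In ontology-based data access (OBDA), incomplete data is queried with the help of an ontology, and an answer is returned if it holds in every model of the ontology and the data. SQL databases contain duplicates, and these matter for counting and other aggregates. Nikolaou et al.~\cite{N17,N19} therefore gave $\dllite$ a bag semantics, in which an inclusion compares multiplicities and the certain multiplicity of an answer is its least multiplicity in a model. They proved that answering conjunctive queries (CQs) is \textsc{coNP}-hard in data complexity, and that rooted CQs over $\dlC$ ontologies can be rewritten to bag algebra. Their aim was a semantics that agrees with standard databases, and they left more expressive ontologies for future work.

Their models, however, may have infinitely many facts and infinite multiplicities. Under set semantics infinite models do no harm, because finite and unrestricted CQ answering coincide for $\dlR$ \cite{Ros08}. For bags the two differ.

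\begin{example}\label{ex:trips}
A timetable lists trips between depots. Every arrival at a depot is followed by a trip from it, and every trip ends in an arrival:
\[
\mathsf{Arrival}\isa\exists\mathsf{trip},\qquad \exists\mathsf{trip}^-\isa\mathsf{Arrival}.
\]
The data has three copies of $\mathsf{trip}(\mathit{Oslo},\mathit{Bergen})$, and we ask how many trips certainly end in Oslo. With infinite models the answer is $0$, since the vehicles can move on to new depots forever. In a finite database the total numbers of arrivals and trips are equal, so both inclusions are equalities. The answer is then $3$.
\end{example}

This is the cycle reversal known from finite reasoning with keys \cite{CKV90}, although no key is present. Reversal is not the only effect of finiteness: in $\dlR$, a certain multiplicity can also depend on the parity of the size of a relation. Moreover, natural statements about bags soon lead beyond $\dllite$.

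\begin{example}\label{ex:legs}
Let $\mathsf{leg}(x,y,z)$ record that carrier $z$ takes a load from $x$ to $y$. We may want to say that the trips are exactly the legs together with the empty runs, and that each carrier takes as many loads out of a depot as it brings in:
\[
\mathsf{trip}(x,y)\equiv(\exists z.\,\mathsf{leg}(x,y,z))\uplus\mathsf{empty}(x,y),\qquad
\exists y.\,\mathsf{leg}(x,y,z)\equiv\exists y.\,\mathsf{leg}(y,x,z).
\]
We may also require that at most half of the trips from each depot are empty. These axioms use a ternary predicate, sums and a form of disjunction, but no join.
\end{example}

We determine which operators of bag algebra an ontology can use freely if certain multiplicities over finite databases are to be computable. Our results are the following.

\begin{enumerate}[leftmargin=*]
\item We consider \emph{join-free} ontologies. Their inclusions may use selection, projection, both unions and difference, on either side and over predicates of any arity, and arbitrary CQs may be used as denials. We show that it is decidable, in elementary time, whether such an ontology has a finite model in which a given answer to a given CQ has a given multiplicity. Hence certain multiplicities over finite databases are computable (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). To our knowledge this is new already for $\dlR$.

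\item We show that neither of the two remaining operators, join and duplicate elimination, can be added to the inclusions. Each of them makes finite satisfiability undecidable (Theorem~\ref{thm:undec}).

\item For rooted CQs over $\dlC$, we show that cycle reversal is the only effect of finiteness, so these queries remain rewritable (Theorem~\ref{thm:rooted}). For arbitrary CQs over $\dlR$, even adding all finitely entailed $\dlR$ axioms does not reduce the finite semantics to the unrestricted one (Proposition~\ref{prop:parity}).
\end{enumerate}

The main difficulty is to preserve a count exactly. The usual way to remove unwanted query matches from a finite structure is to pass to a large cover, but this multiplies the number of facts. We use a cover of total weight \emph{one}, in which some facts have negative multiplicity, and then cancel the negative facts. Complete proofs are in the appendix.

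\section{Preliminaries}

\noindent\textbf{Bags and Databases }
We fix a countable set of \emph{values}, consisting of infinitely many \emph{individuals} and infinitely many anonymous values. Predicates may have any arity, including $0$. A \emph{fact} is a predicate applied to a tuple of values. A \emph{database} $D$ is a finite bag of facts, that is, a function from facts to non-negative integers with finite support $\supp D$. A \emph{signed bag} may also take negative values. Both are added and compared pointwise. A \emph{bag ABox} is a database that mentions only individuals. We write $[d]$ for $\{1,\dots,d\}$.

\smallskip\noindent\textbf{Queries }
We use the bag calculus of \cite{N17}, which is based on the algebra of \cite{GM96}, over predicates of any arity. Given a database $D$ and an assignment $\lambda$ of values to its answer variables, a query $E$ has a multiplicity $E^D(\lambda)$. Assignments fix individuals. Queries are formed as follows.
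\begin{itemize}[noitemsep,leftmargin=*]
\item An \emph{atom} $S(\tpl t)$ over variables and individuals has multiplicity $D(S(\lambda\tpl t))$.
\item A \emph{selection} $E\wedge(x=t)$ has multiplicity $E^D(\lambda)$ if $\lambda x=\lambda t$, and $0$ otherwise. Here $x$ is an answer variable of $E$, and $t$ is an individual or a variable, which is then also an answer variable.
\item A \emph{projection} $\exists\tpl y.\,E$ sums the multiplicities of $E$ over all values of $\tpl y$.
\item If $E_1,E_2$ have the same answer variables and multiplicities $m_1,m_2$, then the \emph{max union} $E_1\vee E_2$, \emph{arithmetic union} $E_1\uplus E_2$ and \emph{difference} $E_1\setminus E_2$ have multiplicities $\max(m_1,m_2)$, $m_1+m_2$ and $\max(0,m_1-m_2)$.
\item A \emph{join} $E_1\wedge E_2$ has multiplicity $E_1^D(\lambda)\cdot E_2^D(\lambda)$.
\end{itemize}
A query is \emph{join-free} if it is formed without the last rule. \emph{Duplicate elimination} $\delta E$, with multiplicity $\min(1,E^D(\lambda))$, is not part of the calculus and appears only in Theorem~\ref{thm:undec}.

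A \emph{CQ} is built from atoms by join, selection and projection. It is \emph{rooted} if every variable is connected, through atoms and equalities, to an individual or an answer variable. Unless it equates distinct individuals, a Boolean CQ can be written without equalities as $q=\exists\tpl y.\,\alpha_1\wedge\dots\wedge\alpha_m$. Then $q^D=\sum_\lambda\prod_i D(\lambda\alpha_i)$, and a \emph{match} is an assignment $\lambda$ whose product is non-zero. In auxiliary CQs we allow arbitrary values as constants, and we allow $m=0$.

\smallskip\noindent\textbf{DL-Lite }
A \emph{role} $P$ or $P^-$ stands for $P(x,y)$ or $P(y,x)$. A \emph{concept} $A$ or $\exists R$ stands for $A(x)$ or $\exists y.\,R(x,y)$. A $\dlR$ TBox is a finite set of inclusions and disjointness axioms, each between two concepts or two roles. A $\dlC$ TBox has only axioms between concepts. The \emph{unrestricted} semantics of \cite{N17} allows models with infinitely many facts and infinite multiplicities. We write $q^\K(\tpl a)$ for the least multiplicity of the answer $\tpl a$ to $q$ in such a model of $\K$.

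\section{Join-Free Ontologies over Finite Databases}

In this section we define the ontology language and state the main results.

\begin{definition}
An \emph{ontology} is a pair $\K=\langle\T,\A\rangle$ of a TBox $\T$ and a bag ABox $\A$. A \emph{TBox} is a finite set of \emph{inclusions} $E_1\isa E_2$ between queries with the same answer variables, and of \emph{denials}, which are Boolean CQs. The ontology is \emph{join-free} if all queries in its inclusions are join-free.
\end{definition}

We write $E_1\equiv E_2$ for a pair of converse inclusions. Denials may contain joins, so they express disjointness, and every $\dlR$ ontology is join-free. The language also covers bag inclusion dependencies of any arity, and bag intersection, which is $E_1\setminus(E_1\setminus E_2)$. By repeating arithmetic unions, it expresses every homogeneous linear inequality with rational coefficients between join-free queries with the same answer variables.

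\begin{definition}
A \emph{finite model} of $\K=\langle\T,\A\rangle$ is a database $D\geq\A$ such that $E_1^D\leq E_2^D$ for every inclusion $E_1\isa E_2$ in $\T$ and no denial in $\T$ has a match in $D$. The \emph{finite certain multiplicity} $q^\K_\fin(\tpl a)$ is the minimum of $q^D(\tpl a)$ over all finite models $D$, or $\infty$ if there is none.
\end{definition}

In Example~\ref{ex:trips}, the finite answer is explained by two further inclusions that hold in all finite models. Such an explanation is not always available. The next result rests on the fact that a finite symmetric relation without loops has even size.

\begin{proposition}\label{prop:parity}
There are a $\dlR$ ontology $\K=\langle\T,\A\rangle$ and a Boolean CQ $q$ with one atom such that $q^\K_\fin=2$, while the unrestricted certain multiplicity is $1$ even after adding to $\T$ every $\dlR$ axiom that holds in all finite models of $\K$.
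\end{proposition}

A decision procedure must therefore take account of divisibility as well as of inequalities between sizes. Our main theorem provides one.

\begin{theorem}\label{thm:main}
Given a join-free ontology $\K$, a CQ $q$, a tuple $\tpl a$ of individuals and an integer $k\geq0$, it is decidable in elementary time
\begin{enumerate}[(a),noitemsep]
\item whether $\K$ has a finite model, and
\item whether $\K$ has a finite model $D$ with $q^D(\tpl a)=k$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
For join-free ontologies $\K$ and CQs $q$, the multiplicity $q^\K_\fin(\tpl a)$ is computable. It is also decidable whether an inclusion between join-free queries holds in all finite models of $\K$.
\end{corollary}

The second statement covers some aggregates other than counting. Suppose that the answers to a join-free query $E(x)$ range over a given finite set of rational numbers. Their average is at least a rational $c$, whenever it is defined, exactly if $\sum_v(v-c)E(v)\geq0$. This is an inclusion between join-free Boolean queries.

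Neither of the operators missing from the inclusions can be added.

\begin{theorem}\label{thm:undec}
The existence of a finite model is undecidable
\begin{enumerate}[(a),noitemsep]
\item for ontologies that are join-free except for the equivalence $Q(x)\equiv P(x)\wedge P(x)$, and
\item for ontologies whose inclusions may use duplicate elimination but no join.
\end{enumerate}
\end{theorem}

\section{Reduction to Linear Equations}\label{sec:linear}

The proof of Theorem~\ref{thm:main} has three steps.

\smallskip\noindent\emph{Step 1.} We guess the facts that take part in matches of $q$. The rest of the model has to solve a system of linear equations and avoid finitely many CQs.

\smallskip\noindent\emph{Step 2.} Merging tuples of the same type preserves the equations, but creates cycles and hence new matches. We show how to remove short cycles again in two ways, one with integer weights and one with positive weights (Section~\ref{sec:lifts}).

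\smallskip\noindent\emph{Step 3.} We combine the two constructions to obtain weights that are both integral and non-negative. It follows that solvability has certificates of bounded size (Section~\ref{sec:cert}).

\smallskip
We begin with Step 1. A \emph{linear term} is a query built from one atom by selections and projections. An \emph{equation} equates two sums of linear terms with the same answer variables. Consider finitely many equations over a finite signature $\Sigma$, with all their individuals in a finite set $Z$ of values. Give each equation a new predicate $e$, and let $LD$ be the signed bag whose value on $e(\tpl a)$ is the left side minus the right side of that equation at $\tpl a$ in $D$. The operator $L$ is linear, and for every fact $f$:
\begin{enumerate}[label=(L\arabic*),noitemsep]
\item each value in $Lf$ occurs in $f$ or in $Z$;
\item $L(\rho f)=\rho(Lf)$ for every injective renaming $\rho$ of values that fixes $Z$ pointwise.
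\end{enumerate}
These are the only properties of $L$ that we use, apart from being able to compute it.

\begin{definition}
A \emph{completion problem} consists of $\Sigma$, $Z$ and $L$ as above, a signed bag $b$ of facts over $Z$, and a finite set $\Phi$ of equality-free Boolean CQs with constants in $Z$. A set or bag of facts \emph{avoids} $\Phi$ if no member of $\Phi$ has a match in it. A \emph{solution} is a database $D$ over $\Sigma$ that avoids $\Phi$ and satisfies $LD=b$.
\end{definition}

\begin{lemma}\label{lem:reduce}
From an instance of either problem in Theorem~\ref{thm:main}, one can compute in elementary time a finite list of completion problems such that the instance is positive if and only if one of them has a solution.
\end{lemma}

Until the end of Section~\ref{sec:cert} we fix a completion problem. Let $r\geq1$ bound the arities in $\Sigma$, let $n_0$ bound the number of variables in a member of $\Phi$, and let $n=n_0+r$.

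\section{Locally Acyclic Lifts}\label{sec:lifts}

After tuples of the same type are merged, a tuple is no longer determined by its components. We therefore work with the following objects, known in topology as semi-simplicial sets.

\begin{definition}
A \emph{complex} $X$ is a finite set of \emph{cells}. Each cell $\sigma$ has a size $|\sigma|\leq r$ and \emph{positions} $1,\dots,|\sigma|$. For each set $I$ of positions it has a \emph{face} $\sigma|I$, a cell whose positions are those of $I$ renumbered in increasing order. We require that $\sigma|[|\sigma|]=\sigma$, that a face of a face of $\sigma$ is the corresponding face of $\sigma$, and that there is exactly one cell of size $0$, the \emph{empty cell}. A \emph{map} of complexes preserves sizes and faces.
\end{definition}

The cells of size $1$ are the \emph{vertices}, and $\bar\sigma$ is the tuple of vertices $\sigma|\{i\}$ of $\sigma$. A complex is \emph{proper} if no tuple $\bar\sigma$ has a repetition. It is \emph{simplicial} if, in addition, every cell is determined by its set of vertices. For a set $W$ of vertices, $X[W]$ consists of the cells with all vertices in $W$, and $\sigma\cap W$ is the face of $\sigma$ on the positions whose vertices are in $W$.

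Fix a finite set $C\supseteq Z$ of values, called \emph{constants}. A \emph{fact on $X$} is an expression $\alpha[\sigma]$, where $\alpha$ is an atom whose arguments are constants or positions of $\sigma$. If all positions in $\alpha$ lie in $I$, we identify $\alpha[\sigma]$ with the renumbered atom on $\sigma|I$. Each fact thus has a unique \emph{home} cell, all of whose positions it mentions. The facts with empty home cell are the ordinary facts over $C$.

A \emph{weighting} of $X$ is a formal rational combination of facts on $X$. To apply $L$ to $\alpha[\sigma]$, we treat the positions as distinct values outside $C$, compute $L\alpha=\sum_jc_j\beta_j$, and set $L(\alpha[\sigma])=\sum_jc_j\beta_j[\sigma]$. This is well defined by (L1) and (L2).

\begin{definition}
A \emph{lift} of $X$ is a complex $X'$ with a map $\pi:X'\to X$ and rational weights $\mu$ on the cells of $X'$ such that the empty cell has weight $1$ and
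\begin{equation}\label{eq:coh}
\sum_{\sigma':\ \pi\sigma'=\sigma,\ \sigma'|I=\tau'}\mu(\sigma')=\mu(\tau')
\end{equation}
for all $\sigma\in X$, all sets $I$ of its positions, and all $\tau'$ with $\pi\tau'=\sigma|I$. The lift is \emph{integral} if all weights are integers, and \emph{positive} if all weights are strictly positive.
\end{definition}

Taking $I=\emptyset$ shows that the cells over any $\sigma$ have total weight $1$. We use three linear operations on weightings:
\begin{itemize}[noitemsep,leftmargin=*]
\item the \emph{push-forward} along a map $g$, given by $g_*(\alpha[\sigma])=\alpha[g\sigma]$;
\item the \emph{pull-back} along a lift, given by $\pi^*(\alpha[\sigma])=\sum_{\pi\sigma'=\sigma}\mu(\sigma')\,\alpha[\sigma']$;
\item on a proper complex, the \emph{realisation} $\real{\alpha[\sigma]}=\alpha(\bar\sigma)$, which treats the vertices as fresh values.
\end{itemize}
Each formula is valid whether or not $\sigma$ is the home cell; for the pull-back this is condition~\eqref{eq:coh}. Hence \emph{all three operations commute with $L$}, where for realisation we use (L2) and properness. All three fix the facts over $C$, and so they fix $b$.

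\begin{definition}
A complex is \emph{acyclic} if it is simplicial and has a \emph{join tree}. This is a tree labelled with cells such that every cell is a face of a label and the nodes whose labels contain any given vertex are connected. A map $g:X'\to X$ is \emph{locally acyclic} if $X'$ is simplicial and, for every set $U$ of at most $n$ vertices of $X'$, the restriction of $g$ factors as $X'[U]\to Y\to X$ for some acyclic $Y$ with at most $|U|$ vertices.
\end{definition}

\begin{theorem}\label{thm:lifts}
Every complex has an integral lift and a positive lift whose maps are locally acyclic.
\end{theorem}

\begin{example}
Consider a directed graph without loops. One round of the integral construction replaces each edge $(u,v)$ by
\[
(u,v')-(u',v')+(u',v),
\]
where $u'$ and $v'$ are new copies of $u$ and $v$ for this edge. The first projection of this signed bag is still $u$ and the second is still $v$. Every edge has become a path of length three, so repeating the construction removes all short cycles.
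\end{example}

In higher arity, the path becomes the chromatic subdivision of a simplex, with signs given by orientation. The positive lift instead labels vertices with bits and imposes parity conditions that no cyclic configuration can meet. We also need to be able to glue lifts together.

\begin{lemma}\label{lem:glue}
Let $g_1:X_1\to X$ and $g_2:X_2\to X$ be locally acyclic, with $X_1$ and $X_2$ disjoint, and let $g_1\sigma_1=g_2\sigma_2$. Identify $\sigma_1|I$ with $\sigma_2|I$ for every $I$. Then the induced map from the resulting complex to $X$ is locally acyclic.
\end{lemma}

\section{Certificates for Finite Models}\label{sec:cert}

Let $\Pi$ be a set of facts on $X$, and let $g:Y\to X$ be a map with $Y$ proper. We write $\db(Y,\Pi)$ for the set of facts $\alpha(\bar\sigma)$ with $\sigma\in Y$ and $\alpha[g\sigma]\in\Pi$. The set $\Pi$ is \emph{safe} if $\db(Y,\Pi)$ avoids $\Phi$ for every acyclic $Y$ with at most $n$ vertices and every map $g:Y\to X$. This can be checked by finite search.

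\begin{definition}
A \emph{certificate} consists of a finite set $C\supseteq Z$ of constants, a complex $X$, and non-negative integer weightings $w$ and $h$ of $X$ over $\Sigma$ such that
\begin{enumerate}[label=\textup{(C\arabic*)},noitemsep]
\item $Lw=b$ and $Lh=0$;
\item every fact in $\supp w$ with a non-empty home cell is in $\supp h$;
\item $\supp(w+h)$ is safe.
\end{enumerate}
\end{definition}

Pulling $w$ back to an integral lift gives a solution, except that some multiplicities may be negative. Pulling $h$ back to a positive lift gives a database that can be added any number of times without disturbing the equations. By (C2), copies of this database can cancel all negative facts.

\begin{lemma}\label{lem:sound}
If there is a certificate, then there is a solution.
\end{lemma}

For the converse we describe a database by its types. Fix a linear order on values. Given $D$ and $C$, let $X_D$ be the simplicial complex whose cells are the empty tuple and the increasing tuples of non-constants that occur together in a fact of $D$. We identify each vertex with its value. Realisation is then injective on weightings of $X_D$, and we regard $D$ as such a weighting.

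The \emph{type} $\tp(\tpl a)$ of a cell $\tpl a$ consists of its size $d$ and the set of formulas $\exists y_1\dots y_n.\,\varphi(z_1,\dots,z_d,\tpl y)$ that are true at $\tpl a$ in $\supp D$. Here $\varphi$ ranges over the sets of $\Sigma$-atoms on these variables and $C$, read as conjunctions. The type of a cell determines the types of its faces. So the types form a complex $\Theta(D,C)$, and $\tp:X_D\to\Theta(D,C)$ is a map. The number of types is at most
\begin{equation}\label{eq:types}
(r+1)\,2^{2^{s}},\qquad\text{where } s=|\Sigma|\,(n+r+|C|)^r.
\end{equation}
Let $\Pi(D,C)=\supp(\tp_*D)$. It contains $\alpha[\theta]$ exactly if $\alpha$ is true at the cells of type $\theta$.

\begin{lemma}\label{lem:types}
Let $Y$ be acyclic with at most $n$ vertices, let $g:Y\to\Theta(D,C)$ be a map, let $\sigma\in Y$, and let $\tpl a\in X_D$ have type $g\sigma$. Then there is a homomorphism from $\db(Y,\Pi(D,C))$ to $\supp D$ that fixes $C$ and sends $\bar\sigma$ to $\tpl a$.
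\end{lemma}

For a solution $D$, the weighting $w=\tp_*D$ therefore solves the equations and has safe support. But there may be no $h$ as in (C2). Linear programming bounds the number of facts of $D$ responsible for this, and we turn their values into constants. New constants refine the types, which could cause the same problem again. We prevent this by first enlarging $D$ with a solution of the homogeneous equations around each remaining fact.

\begin{lemma}\label{lem:complete}
If there is a solution, then there is a certificate in which $|C|$ and $|X|$ are bounded by an elementary function of the size of the completion problem.
\end{lemma}

Theorem~\ref{thm:main} follows by searching for such a certificate.

\section{Rooted Queries over Finite Databases}

We now return to the tractable case found by Nikolaou et al. Given a $\dlC$ TBox $\T$, consider the graph on its predicates that has an edge from the predicate of $B$ to that of $B'$ for each inclusion $B\isa B'$. Let $\Trev$ extend $\T$ by the converse of every inclusion whose two predicates lie in the same strongly connected component. It can be computed in polynomial time.

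\begin{theorem}\label{thm:rooted}
For every $\dlC$ TBox $\T$, bag ABox $\A$, rooted CQ $q$ and tuple $\tpl a$ of individuals,
\[
q_\fin^{\langle\T,\A\rangle}(\tpl a)=q^{\langle\Trev,\A\rangle}(\tpl a).
\]
\end{theorem}

For a rooted CQ and a $\dlC$ TBox, the algorithm of \cite{N17} produces a bag calculus query that returns the unrestricted certain multiplicities on every ABox satisfiable with the TBox. Applying it to $\Trev$ gives the following.

\begin{corollary}
For every rooted CQ $q$ and $\dlC$ TBox $\T$, one can compute a bag calculus query $\bar q$ such that $\bar q^{\A}=q_\fin^{\langle\T,\A\rangle}$ whenever $\langle\T,\A\rangle$ has a finite model.
\end{corollary}

\section{Related Work}

The bag semantics of $\dllite$ is due to Nikolaou et al.~\cite{N17,N19} and was extended to functional roles in \cite{Cima19}. Hernich and Kolaitis \cite{HK17} study schema mappings over bags. A parallel line of work counts query matches in set-based models \cite{KR15,BMT20,CCLR20}, or asks which counts are possible \cite{MP24}. Our first step, which fixes the part of a model used by the matches, follows Kostylev and Reutter \cite{KR15}. Their axioms do not compare multiplicities, so they can merge elements in the rest of the model without having to preserve any equation.

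For sets, finite and unrestricted CQ answering coincide under inclusion dependencies \cite{Ros11} and in the guarded fragment \cite{BGO14}. Lemma~\ref{lem:types} is a standard argument from this area. Cycle reversal goes back to \cite{CKV90} and is used for query answering in \cite{Ros08,AB20}. Implication of inclusion dependencies on bags and other annotated databases has been axiomatised in \cite{Hir25,HIV26}, where reversal appears as a symmetry rule. Those results concern dependencies without unions or difference, and do not address the multiplicities of CQ answers. For guarded logics that compare numbers of distinct elements, finite satisfiability is decidable with two variables \cite{BOPT21,BLT25} and undecidable with three \cite{BOPT21}. Our axioms count occurrences and have no bound on arity. The two reductions in Theorem~\ref{thm:undec} are routine; the first is in the spirit of \cite{IR95}.

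Theorem~\ref{thm:lifts} draws on several known ideas. Finite covers that remove cyclic configurations appear in \cite{HO03,BGO14}, and the argument by which we iterate them is adapted from Hubi\v{c}ka, Kone\v{c}n\'y and Ne\v{s}et\v{r}il \cite{HKN22}. Our positive lift uses Tseitin's parity constraints, as Atserias and Kolaitis \cite{AK21} do to separate local from global consistency of bags. The chromatic subdivision comes from distributed computing \cite{HS99}. Finding a signed solution first and then adding a large positive one is classical in design theory \cite{GJ73,Wil73}. What we add is the use of the subdivision as a signed, locally acyclic cover, and its combination with positive covers to preserve exact counts while avoiding given queries.

\section{Conclusion and Future Work}

Over finite bag databases, certain multiplicities of CQ answers are computable for join-free ontologies, and this fails once inclusions may use join or duplicate elimination. Our procedure is elementary but far from practical. We have not determined the exact complexity, even for $\dlR$. We also leave open whether decidability survives when duplicate elimination is applied only to the entire left side of an inclusion. That extension would allow set-based and bag-based inclusions in one ontology.

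\appendix
\section{Appendix}

The proofs follow the order of the statements, except that Theorem~\ref{thm:main} and Corollary~\ref{cor:main} come after the lemmas on which they depend.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:parity}}]
Let $\T$ consist of
\[
R\isa R^-,\quad S\isa S^-,\quad \exists R\equiv\exists S,\quad R\isa P,\quad S\isa P,\quad \mathsf{Disj}(R,S).
\]
Let $\A$ contain $R(a,a)$ once, and let $q=\exists x.\,P(x,x)$. In a finite model, $R$ and $S$ are symmetric bags of the same total size. The size of a symmetric bag has the same parity as its number of loops. So $\sum_u(R(u,u)+S(u,u))$ is even, and it is positive because of $\A$. By disjointness, $P(u,u)\geq R(u,u)+S(u,u)$. Hence $q^\K_\fin\geq2$.

Now take elements $a=u_0,u_1,u_2,\dots$ with the loop $R(u_0,u_0)$. Join $u_i$ and $u_{i+1}$ in both directions, by $S$ for even $i$ and by $R$ for odd $i$, and let $P=R\uplus S$. This is an infinite model in which $q$ has multiplicity $1$. Restricting it to $u_0,\dots,u_3$ and adding $R(u_3,u_3)$ and $P(u_3,u_3)$ gives a finite model with multiplicity $2$. Every element of the infinite model has the same concept multiplicities as some element of the finite one, and every pair has the same role multiplicities as some pair of the finite one. So every $\dlR$ axiom true in the finite model is true in the infinite one. Finally, every model contains $P(a,a)$.
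\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:undec}}]
(a) Solvability of polynomial equations in non-negative integers is undecidable \cite{Mat93}. Since $uv=t$ is equivalent to $(u+v)^2=u^2+v^2+2t$, the same holds for systems of equations of the forms $u=v+t$, $u=v^2$ and $u=1$. Give each unknown $u$ an individual $a_u$. Translate $u=v+t$ to $P(a_u)\equiv P(a_v)\uplus P(a_t)$, and $u=v^2$ to $P(a_u)\equiv Q(a_v)$. Translate $u=1$ to $P(a_u)\equiv Q(a_u)$ and one copy of $P(a_u)$ in the ABox. With $Q(x)\equiv P(x)\wedge P(x)$, the ontology has a finite model exactly if the system is solvable.

(b) Finite implication for functional and inclusion dependencies is undecidable \cite{CV85}. Write $E[X]$ for the bag projection of $E$ to the columns $X$. The support of a database satisfies the inclusion dependency $R[X]\subseteq S[Y]$ exactly if $\delta(R[X])\isa S[Y]$ holds. It satisfies the functional dependency $X\to Y$ on $R$ exactly if $(\delta(R[X\cup Y]))[X]\isa\delta(R[X])$ holds. Translate the premises in this way, and let $E_1\isa E_2$ be the translation of the conclusion. Add $G\isa\exists\tpl x.\,(E_1\setminus E_2)$ for a new nullary predicate $G$, and put $G$ in the ABox. The result has a finite model exactly if the implication fails on some finite instance.
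\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reduce}}]
We first replace the inclusions by equations and denials. Introduce a predicate $S_E$ for each subquery $E$ of an inclusion. If $E$ is an atom, add the equation $S_E=E$. If $E$ is a selection or projection of $E_0$, equate $S_E$ with the same selection or projection of $S_{E_0}$. If $E$ is a union or difference of $E_1$ and $E_2$, take new predicates $P_E,N_E$ and add
\[
S_{E_1}+N_E=S_{E_2}+P_E\qquad\text{and the denial}\qquad\exists\tpl x.\,P_E(\tpl x)\wedge N_E(\tpl x).
\]
These force $P_E$ to be $S_{E_1}\setminus S_{E_2}$ and $N_E$ to be $S_{E_2}\setminus S_{E_1}$. Equate $S_E$ with $S_{E_1}+N_E$, $S_{E_1}+S_{E_2}$ or $P_E$, according to whether the operator is $\vee$, $\uplus$ or $\setminus$. Finally, replace each inclusion $E_1\isa E_2$ by $S_{E_1}+G=S_{E_2}$ with a new predicate $G$.

Let $\Sigma$ consist of the predicates of the input and the new ones, and let $L$ be the operator of the equations. Call a database $J$ over $\Sigma$ a \emph{model} if $J\geq\A$, $LJ=0$ and no denial has a match in $J$. On the predicates of the input, the models are exactly the finite models of $\K$.

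Substitute $\tpl a$ into $q$, and eliminate equalities from $q$ and the denials. A denial that equates distinct individuals is dropped. If $q$ does so, then (b) is negative for $k>0$ and is the same as (a) for $k=0$. So assume that $q$ is Boolean and equality-free, with $m$ atoms.

A \emph{candidate} is a database $M\geq\A$ over $\Sigma$ with $q^M=k$ whose total multiplicity exceeds that of $\A$ by at most $k^2m$. Up to renaming values that do not occur in the input, the candidates can be listed in elementary time. For a candidate $M$, let $Z$ consist of its values and the individuals of the input, and let $b=-LM$. A \emph{remainder} of a CQ is obtained by choosing some of its atoms, possibly none, together with a match of them in $M$, deleting these atoms, and substituting the match into the others. Let $\Phi$ contain all remainders of denials and all non-empty remainders of $q$. This defines a completion problem for each candidate.

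Let $D$ be a solution for $M$. Then $M+D\geq\A$ and $L(M+D)=0$. A match of a denial in $M+D$ would give a match of one of its remainders in $D$. So $M+D$ is a model. Expand the products in
\[
q^{M+D}=\sum\nolimits_\lambda\prod\nolimits_i\bigl(M(\lambda\alpha_i)+D(\lambda\alpha_i)\bigr).
\]
A non-zero term with a factor from $D$ would give a match of a non-empty remainder of $q$ in $D$. Hence $q^{M+D}=q^M=k$.

Conversely, let $J$ be a model with $q^J=k$. The matches of $q$ use at most $km$ facts, each of multiplicity at most $k$. Let $M$ agree with $J$ on these facts and with $\A$ on all others. Then $M$ is a candidate and $M\leq J$. The database $D=J-M$ satisfies $LD=b$. It avoids the remainders of denials because $J$ is a model. It avoids the non-empty remainders of $q$ because it contains no fact used by a match of $q$ in $J$.

For problem (a), use the single candidate $M=\A$ and omit the remainders of $q$.
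\end{proof}

We need two lemmas for Theorem~\ref{thm:lifts}. A cell of a complex is \emph{maximal} if it is not a face of a larger cell. A \emph{knot} in a proper complex $X$ is a set $\kappa$ of cells whose vertices form a non-empty set $W$ such that every member of $\kappa$ is maximal in $X[W]$ and every vertex in $W$ lies in at least two members. The knot \emph{survives} in $\pi:X'\to X$ if one can choose a vertex over each $v\in W$ so that every member of $\kappa$ has a preimage on the chosen vertices.

\begin{lemma}\label{lem:int}
Every complex $X$ has a proper integral lift. If $X$ is proper, then it has a simplicial integral lift in which no knot survives.
\end{lemma}

\begin{proof}
One construction gives both statements. A cell of $X'$ is a triple $(\tau,J,(U_i)_{i\in J})$. Here $\tau\in X$ is its \emph{carrier}, $J\subseteq[|\tau|]$, and the sets $U_i$ form a chain under inclusion, satisfy $i\in U_i$, and have union $[|\tau|]$. The positions of the cell are the elements of $J$ in increasing order. Its face on $I\subseteq J$ is $(\tau|U,I,(U_i)_{i\in I})$, where $U=\bigcup_{i\in I}U_i$ is renumbered in increasing order. Its image under $\pi$ is $\tau|J$. This defines a complex and a map.

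The vertex at $i\in J$ is given by its carrier $\tau|U_i$ and the rank of $i$ in $U_i$. For $i\neq j$, either $U_i$ and $U_j$ have different sizes, or they are equal and the ranks differ. So $X'$ is proper.

An ordered partition $(B_1,\dots,B_t)$ of $[|\tau|]$ into non-empty blocks determines a cell over $\tau$, with $J=[|\tau|]$ and $U_i=B_1\cup\dots\cup B_l$ for $i\in B_l$. Give this cell weight $(-1)^{|\tau|-t}$, and give weight $0$ to all cells not of this form. The empty cell has weight $1$.

It suffices to check \eqref{eq:coh} when $I$ omits a single position $j$ of $\sigma$, since positions can be omitted one at a time. The cells of non-zero weight over $\sigma$ are its ordered partitions. For a partition with last block $\{j\}$, the face on $I$ is the partition with that block deleted, and it has the same weight. Every cell of non-zero weight over $\sigma|I$ arises exactly once in this way. The remaining partitions come in pairs
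\[
(\dots,\{j\},B,\dots)\qquad\text{and}\qquad(\dots,\{j\}\cup B,\dots).
\]
The two members of a pair have the same sets $U_i$ for $i\neq j$, and hence the same face on $I$. Their weights are opposite, so they cancel. This proves \eqref{eq:coh}.

Now let $X$ be proper. The carrier $\tau$ of a non-empty cell of $X'$ is the largest carrier of one of its vertices. Since $\bar\tau$ has no repetition, the carrier and the image of each vertex determine $U_i$ and $i$. So $X'$ is simplicial.

Suppose that a knot $\kappa$ on $W$ survives. Take $u\in W$ whose chosen vertex has a carrier $\tau$ of maximum size. Let $F\in\kappa$ contain $u$, and let $F'$ be its preimage on the chosen vertices. The carrier of $F'$ has $\tau$ as a face and is the carrier of a chosen vertex, so it equals $\tau$. Thus $F$ is a face of $\tau$, and therefore of $\tau\cap W$. As $F$ is maximal in $X[W]$, we get $F=\tau\cap W$. So $u$ lies in only one member of $\kappa$, a contradiction.
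\end{proof}

\begin{lemma}\label{lem:pos}
Every complex $X$ has a proper positive lift. If $X$ is proper, then it has a simplicial positive lift in which no knot survives.
\end{lemma}

\begin{proof}
For the first statement, take as cells the pairs $(\sigma,c)$ with $\sigma\in X$ and $c:[|\sigma|]\to[r]$ injective. Faces restrict $c$, and $(\sigma,c)$ has weight $(r-|\sigma|)!/r!$. This complex is proper. An injection defined on $I$ has $(r-|I|)!/(r-|\sigma|)!$ extensions, which gives \eqref{eq:coh}.

Now let $X$ be proper, and distinguish one member $F_\kappa$ of each knot $\kappa$. A \emph{label} for a vertex $v$ has one bit $\ell(\kappa,F)$ for each knot $\kappa$ and each $F\in\kappa$ containing $v$. For each $\kappa$, these bits must have an even sum. A cell of $X'$ over $\sigma$ is a choice of labels $\ell_v$ for the vertices of $\sigma$ such that, whenever a member $F$ of a knot $\kappa$ is a face of $\sigma$,
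\begin{equation}\label{eq:tseitin}
\sum\nolimits_{v\in F}\ell_v(\kappa,F)\ \text{ is odd if } F=F_\kappa \text{ and even otherwise.}
\end{equation}
Faces restrict the labelling. The complex $X'$ is proper because $X$ is.

We claim that all cells over $\sigma|I$ have the same, positive number of extensions to $\sigma$. Different knots use different bits, so consider one knot $\kappa$ on $W$. A member of $\kappa$ that is a face of $\sigma$ equals $\sigma\cap W$ by maximality. So $\kappa$ imposes at most one condition \eqref{eq:tseitin} on $\sigma$, say for $F$. If $F$ is a face of $\sigma|I$, the condition holds already. Otherwise some vertex $v$ of $F$ lies outside $\sigma|I$. Fix a second member $F_1\in\kappa$ containing $v$. Flipping both $\ell_v(\kappa,F)$ and $\ell_v(\kappa,F_1)$ gives another label for $v$ and changes the truth of the condition. So exactly half of the choices of the new bits for $\kappa$ satisfy it. This proves the claim. Giving all cells over $\sigma$ equal weights with sum $1$ therefore yields a positive lift.

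If a knot $\kappa$ survived, the sum of all bits $\ell_v(\kappa,F)$ of the chosen vertices would be even when grouped by $v$ and odd when grouped by $F$. So no knot survives.

Finally, suppose that two non-empty cells of $X'$ have the same set of vertices. If their images were different, these images would form a surviving knot. So the cells have the same image and the same labels, and are equal. Hence $X'$ is simplicial.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lifts}}]
Lifts compose. If $(X',\pi,\mu)$ is a lift of $X$ and $(X'',\pi',\mu')$ is a lift of $X'$, give $\sigma''\in X''$ the weight $\mu'(\sigma'')\mu(\pi'\sigma'')$. Condition \eqref{eq:coh} follows by summing first over the cells above a fixed cell of $X'$, and then over the cells of $X'$. Composition preserves integrality and positivity.

Let $N=(n+1)2^n+1$. Use either Lemma~\ref{lem:int} or Lemma~\ref{lem:pos} throughout to build lifts
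\[
X_N\to\dots\to X_1\to X_0\to X,
\]
where $X_0$ is proper, each $X_{j+1}$ is simplicial, and no knot of $X_j$ survives in $X_{j+1}$. We show that the composite is locally acyclic.

Let $U$ be a set of at most $n$ vertices of $X_N$, and let $U_j$ be its image in $X_j$. For $1\leq j<N$, consider the map $X_{j+1}[U_{j+1}]\to X_j[U_j]$. If it does not reduce the number of vertices, then it is injective on cells, so it either increases the number of cells or is bijective. Each of these $N$ complexes has at most $n$ vertices and between $1$ and $2^n$ cells. If no map were bijective, no pair of these two numbers would repeat, contrary to the choice of $N$. So the map is bijective for some $j$. Let $Y=X_j[U_j]$. A knot of $Y$ would be a knot of $X_j$ that survives in $X_{j+1}$, so $Y$ has no knot.

We build a join tree of $Y[W]$ by induction on $W\subseteq U_j$. For $W=\emptyset$, take one node labelled with the empty cell. Otherwise, since the maximal cells of $Y[W]$ do not form a knot, some $u\in W$ lies in just one of them, say $F$. All cells of $Y[W]$ containing $u$ are faces of $F$. Take a join tree of $Y[W\setminus\{u\}]$, and attach a leaf labelled $F$ to a node whose label has $F\cap(W\setminus\{u\})$ as a face. This is a join tree of $Y[W]$.

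Thus $Y$ is acyclic and has at most $|U|$ vertices, and $X_N[U]\to X$ factors through it.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:glue}}]
Let $\sigma$ be the identified cell. The two parts share only the vertices of $\sigma$, and in either part a cell on these vertices is a face of $\sigma$. So the glued complex is simplicial.

Let $U$ be a set of at most $n$ of its vertices, and let $U_i$ be the part of $U$ in $X_i$. Factor $X_i[U_i]\to X$ through an acyclic $Y_i$ with at most $|U_i|$ vertices. Glue $Y_1$ and $Y_2$ along the two images of $\sigma\cap U$, which lie over the same cell of $X$. The result $Y$ is simplicial and has at most $|U_1|+|U_2|-|\sigma\cap U|=|U|$ vertices. To get a join tree, link the two join trees by an edge between nodes whose labels have the glued cell as a face. The two factorisations combine to one through $Y$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sound}}]
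Let $(C,X,w,h)$ be a certificate and $\Pi=\supp(w+h)$. By Theorem~\ref{thm:lifts}, take an integral lift $\pi_1:X_1\to X$ and a positive lift $\pi_2:X_2\to X$, both locally acyclic. Let $w_1=\pi_1^*w$, and let $h_2$ be a positive multiple of $\pi_2^*h$ with integer coefficients. Then $w_1$ is integral, $Lw_1=b$, $h_2\geq0$ and $Lh_2=0$.

Consider a fact $f=\alpha[\sigma]$ on $X_1$ with home cell $\sigma$ and $w_1(f)<0$. The cell $\sigma$ is non-empty, because $w_1$ agrees with $w$ on facts over $C$. The fact $\alpha[\pi_1\sigma]$ is in $\supp w$, and so it is in $\supp h$ by (C2). Choose $\sigma'\in X_2$ over $\pi_1\sigma$. By positivity, $h_2(\alpha[\sigma'])\geq1$. Glue a new copy of $X_2$ to $X_1$ by identifying $\sigma'$ with $\sigma$, and add the weighting $|w_1(f)|\cdot h_2$ on this copy.

Do this for every such $f$. We obtain a complex $X_3$ whose map to $X$ is locally acyclic by Lemma~\ref{lem:glue}. It carries a non-negative integer weighting $w_3$ with $Lw_3=b$, and all facts of $w_3$ lie over $\Pi$. So $D=\real{w_3}$ is a database with $LD=b$ and $\supp D\subseteq\db(X_3,\Pi)$.

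Suppose that a member of $\Phi$ has a match in $D$. The set $U$ of vertices that the match uses has at most $n$ elements, and the facts that it uses lie in $\db(X_3[U],\Pi)$. A factorisation $X_3[U]\to Y\to X$ through an acyclic $Y$ with at most $n$ vertices gives a homomorphism from these facts to $\db(Y,\Pi)$ that fixes $C$. This contradicts (C3). Hence $D$ is a solution.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:types}}]
In a join tree of $Y$, attach a new node labelled $\sigma$ to a node whose label has $\sigma$ as a face, and make it the root. For a node $\nu$ with label $\sigma_\nu$, let $D_\nu$ consist of the facts of $\db(Y,\Pi(D,C))$ whose home cell is a face of a label in the subtree at $\nu$. We show, from the leaves upwards, that for every cell $\tpl c$ of type $g\sigma_\nu$ the assignment $\bar\sigma_\nu\mapsto\tpl c$ extends to a homomorphism $D_\nu\to\supp D$ that fixes $C$. At the root this is the lemma.

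The facts on faces of $\sigma_\nu$ are preserved, because they belong to the type of $\tpl c$. Let $\nu'$ be a child of $\nu$. Since $Y$ is simplicial, the vertices shared by $\sigma_\nu$ and $\sigma_{\nu'}$ span a common face $\tau$. Read $D_{\nu'}$ as a formula with free variables $\bar\tau$, in which the at most $n$ other vertices are existentially quantified. Apply the induction hypothesis to any cell of type $g\sigma_{\nu'}$. It shows that the formula is true at the face of that cell corresponding to $\tau$, so the formula belongs to the type $g\tau$. The face of $\tpl c$ corresponding to $\tau$ also has type $g\tau$. Hence the assignment extends to $D_{\nu'}$.

By the connectedness condition of join trees, the vertices of $D_{\nu'}$ outside $\tau$ occur neither in $\sigma_\nu$ nor below another child of $\nu$. So the extensions for the different children are compatible.
\end{proof}

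\begin{proof}[\textbf{Proof of Lemma~\ref{lem:complete}}]
Let $D$ be a solution. Until the last part of the proof, the set of constants is $Z$. Let $\Theta=\Theta(D,Z)$, $\Pi=\Pi(D,Z)$ and $w_0=\tp_*D$, so that $Lw_0=b$.

\smallskip\noindent\emph{Choosing the constants.}
Call a fact in $\Pi$ \emph{flexible} if it is in the support of a weighting $h\geq0$ with $\supp h\subseteq\Pi$ and $Lh=0$. Summing such weightings gives one, $h_0$, whose support is the set of all flexible facts. Call a fact of $D$ \emph{rigid} if its image in $\Pi$ is not flexible.

The polyhedron $\{w\in\mathbb R^\Pi: w\geq0,\ Lw=b\}$ is the sum of the convex hull of its extreme points and the cone $\{h\in\mathbb R^\Pi: h\geq0,\ Lh=0\}$ \cite[Chapter~8]{Sch86}. This cone is generated by rational vectors, so its members vanish on all facts that are not flexible. On those facts, $w_0$ is therefore at most the largest coordinate of an extreme point. By Cramer's rule, this coordinate is at most exponential in a polynomial of the size of the linear system, and that size is elementary by~\eqref{eq:types}. Each rigid fact contributes at least $1$ to such a coordinate of $w_0$. Hence the number of rigid facts has an elementary bound. Let $C$ consist of $Z$ and the values of the rigid facts.

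\smallskip\noindent\emph{Enlarging the solution.}
Take a locally acyclic positive lift $\pi:X'\to\Theta$, and let $H$ be the realisation of a positive multiple of $\pi^*h_0$ with integer coefficients. Then $H$ is a database, $LH=0$ and $\supp H\subseteq\db(X',\Pi)$.

For each non-rigid fact $f$ of $D$, let $\tpl a_f\in X_D$ be its home cell, and choose $\sigma_f\in X'$ over $\tp(\tpl a_f)$. Let $H_f$ be the copy of $H$ in which $\bar\sigma_f$ is renamed to $\tpl a_f$ and all other vertices are renamed to fresh values, different for different $f$. By (L2), $LH_f=0$. By positivity of the lift, $f\in\supp H_f$. Put
\[
H^+=\sum\nolimits_fH_f\qquad\text{and}\qquad D^+=D+H^+.
\]
Then $LH^+=0$ and $LD^+=b$.

We claim that $D^+$ avoids $\Phi$. Suppose that there is a match, and assign each fact that it uses to $D$ or to one $H_f$ containing it. Fix $f$. Let $U$ consist of the vertices of $\sigma_f$ and the vertices whose copies occur in the facts assigned to $H_f$. Then $|U|\leq n_0+r=n$, so $X'[U]\to\Theta$ factors through an acyclic $Y$ with at most $n$ vertices. Apply Lemma~\ref{lem:types} to the image of $\sigma_f$ in $Y$ and to $\tpl a_f$. We get a homomorphism from the facts assigned to $H_f$ to $\supp D$ that fixes $Z$ and $\tpl a_f$. These are the only values that $H_f$ can share with $D$ or with another copy. So the homomorphisms for the different $f$ combine with the identity on $D$. This gives a match in $D$, a contradiction.

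\smallskip\noindent\emph{The certificate.}
Now take $C$ as the set of constants, and compute types in $D^+$. Let $X=\Theta(D^+,C)$, $w=\tp_*D^+$ and $h=\tp_*H^+$. Condition (C1) holds because push-forward commutes with $L$. A fact of $D^+$ that is not in $H^+$ is rigid, and hence is a fact over $C$. This gives (C2). We have $\supp(w+h)=\Pi(D^+,C)$, and $D^+$ avoids $\Phi$. So Lemma~\ref{lem:types}, applied with the empty cell, gives (C3). The bound on $|X|$ follows from \eqref{eq:types} and the bound on $|C|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Lemma~\ref{lem:reduce}, it suffices to decide completion problems in elementary time. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, a solution exists exactly if there is a certificate within the bounds of Lemma~\ref{lem:complete}. Enumerate all $C$ and $X$ within these bounds, up to renaming, together with all possible supports of $w$ and $h$. Conditions (C2) and (C3) depend only on the supports. To check (C3), enumerate the acyclic complexes with at most $n$ vertices and their maps to $X$; each such complex has at most $2^n$ cells. For given supports, (C1) is an integer linear program, which can be solved in time exponential in a polynomial of its size \cite{Sch86}. All these steps take elementary time. The lifts, which can be much larger, are never constructed by the algorithm.
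\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
If $\K$ has no finite model, return $\infty$. Otherwise, apply Theorem~\ref{thm:main}(b) to $k=0,1,2,\dots$ until it succeeds. For the second statement, let $G$ be a new nullary predicate. The inclusion $E_1\isa E_2$ fails in some finite model of $\K$ exactly if $\K$, extended by the fact $G$ and the join-free inclusion $G\isa\exists\tpl x.\,(E_1\setminus E_2)$, has a finite model.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rooted}}]
In a database, the total multiplicity of a concept equals that of its predicate. In a finite model of $\T$, these totals do not decrease along the edges of the predicate graph, so they are constant on each strongly connected component. An inclusion between finite bags with equal totals is an equality. Hence every finite model of $\T$ satisfies $\Trev$. This proves the inequality $\geq$, and it settles the case where $\langle\Trev,\A\rangle$ has no model.

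Otherwise, let $\Can$ be the canonical model of $\langle\Trev,\A\rangle$. Nikolaou et al.~\cite[Section~4]{N17} prove that $\Can$ is a model in which every rooted CQ has exactly its certain multiplicities. By construction, its anonymous elements form trees attached to the individuals of $\A$, and each is joined to its parent by a single fact. Every element occurs in finitely many facts, all of finite multiplicity.

Let $q$ have $m$ atoms, and let $V$ consist of all individuals and the anonymous elements of depth at most $m$. The facts of $\Can$ that mention an element of $V$ form a database $J_0\geq\A$. We extend $J_0$ to a finite model $J$ using only facts that mention no element of $V$. Since $q$ is rooted, every match of $q(\tpl a)$ in $J$ or in $\Can$ uses only facts of $J_0$. So $q^J(\tpl a)=q^\Can(\tpl a)$, which proves the inequality $\leq$.

The construction maintains two invariants.
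\begin{enumerate}[(i),noitemsep]
\item Every predicate occurring in the database is non-empty in $\Can$.
\item For each element $u\notin V$ of the database there is a concept $B_u$, non-empty in $\Can$, from which every concept that holds at $u$ is reachable by inclusions of $\Trev$.
\end{enumerate}
Both hold in $J_0$, where each element outside $V$ occurs in a single fact.

Process the strongly connected components $\Gamma$ in topological order, sources first. Either all or none of the predicates in $\Gamma$ are empty in $\Can$. If all are, then so are the predicates with an edge into $\Gamma$. By (i), all inclusions into $\Gamma$ then hold, and we add nothing.

Otherwise, the inclusions of $\Trev$ within $\Gamma$ divide the concepts over $\Gamma$ into equivalence classes $[B]$. Create a new element $z_c$ for each class $c$. For each old element $u\notin V$, let $t(u,c)$ be the largest current multiplicity at $u$ of a concept that is in $c$ or is included in a member of $c$ by an axiom. Raise each $B\in c$ at $u$ to $t(u,c)$. If $B$ is atomic, do this by adding copies of $B(u)$. If $B=\exists R$, add copies of $R(u,z_{[\exists R^-]})$. This changes no other concept multiplicity at an old element. Then add copies of $A(z_{[A]})$ and $P(z_{[\exists P]},z_{[\exists P^-]})$, for the unary predicates $A$ and binary predicates $P$ in $\Gamma$, until all predicates in $\Gamma$ have the same total multiplicity.

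Two concepts in a class $c$ now agree on $V$, because $\Can$ satisfies $\Trev$, and on the other old elements by construction. They vanish on all new elements except $z_c$. Their totals are equal, so they agree on $z_c$ too. Inclusions from earlier components into $\Gamma$ hold at old elements for the same two reasons, and at new elements because their left sides vanish there. Later stages change no predicate of $\Gamma$ or of an earlier component. The invariants are preserved, with any member of $c$ as $B_{z_c}$.

The final database $J$ therefore satisfies all inclusions. Disjointness axioms hold on $V$ because they hold in $\Can$. For $u\notin V$, invariant (ii) gives an element of $\Can$ that belongs to every concept holding at $u$, so they hold at $u$ as well. Hence $J$ is a finite model of $\langle\T,\A\rangle$.
\end{proof}

\end{document}
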